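\documentclass[onecolumn,amsmath,amssymb,notitlepage,a4paper,prx,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\D{\mathcal{D}}
\def\p{\mathbb{P}}
\def\A{\mathfrak{A}}
\def\B{\mathfrak{B}}
\def\m{\mathbf{m}}
\def\ip#1#2{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Non-commutative optimal control:\\ a superposition principle and complete semidefinite hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Differential non-commutative polynomial optimization deals with operators that obey a prescribed differential equation, and it admits a complete hierarchy of semidefinite programming (SDP) relaxations. We treat the corresponding optimal control problem, where the equation is driven by free time-dependent operators on an unknown Hilbert space. Assuming only that the variables are bounded, we prove that a solution of the Liouville equation is a limit of moments of controlled trajectories, with vanishing constraint violation, if and only if it respects a nested family of polynomial invariants. This yields sum-of-squares Hamilton--Jacobi certificates and an SDP hierarchy that converges to the relaxed optimal value, which under the usual convexity assumption is the optimal value itself. For viable systems no invariants are needed. In general, and in contrast with both the commutative and the uncontrolled theories, no finite nesting depth suffices. As applications, we obtain complete hierarchies for quenches in an arbitrary non-Markovian environment of bounded coupling strength, also in the thermodynamic limit, and for the extrapolation of time series under a drifting Hamiltonian.
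\end{abstract}

\maketitle

\section{Introduction}

Non-commutative polynomial optimization (NPO) provides bounds on operator averages that hold in every Hilbert space. When the variables are bounded, a hierarchy of semidefinite programs (SDPs) converges to the best such bound \cite{HM,NPO}. Ara\'ujo, Garner and Navascu\'es \cite{AGN} brought time evolution into this theory. In their differential NPO (DNPO) problems the operators satisfy an equation $\dot X=g(t,X)$. They replace it with linear identities between time-averaged moments, which we call the Liouville equation, and prove that nothing is lost in doing so.

Their construction is modeled on the moment approach to classical \emph{optimal control} \cite{LHPT}, but it leaves the controls out. In many quantum problems the equation reads $\dot X=g(t,X,U)$, where $U(t)$ is an unknown operator: the coupling to an uncharacterized environment, the drift of a Hamiltonian, or the action of a coherent controller. For commuting variables, the exactness of the Liouville relaxation is a theorem of Vinter \cite{Vinter}. It reflects the superposition principle, by which solutions of a continuity equation are mixtures of trajectories \cite[Theorem 8.2.1]{AGS}. The standard proofs smooth functions or measures on $\mathbb{R}^M$, a tool that we lack for operators. The proof in \cite{AGN} is not available either, since it expands the unique solution of the equation in a Taylor series.

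In this paper we determine exactly which solutions of the non-commutative Liouville equation come from controlled trajectories. They are those that respect all \emph{invariants}: operator inequalities proved by a Lyapunov argument, which may in turn use invariants proved earlier (Theorem \ref{thm:super}). From this we derive a Positivstellensatz for operator control systems (Theorem \ref{thm:value}) and a complete SDP hierarchy (Theorem \ref{thm:sdp}). If every configuration allowed by the constraints lies on an admissible trajectory, as is typical in Hamiltonian dynamics, the invariants are redundant and the plain Liouville relaxation is exact (Theorem \ref{thm:viable}). On the other hand, there is a problem with a single state variable for which every finite nesting depth leaves a gap (Theorem \ref{thm:depth}).

The closest work after \cite{AGN} is that of Naceur and Balada Gaggioli \cite{NB}, who add scalar controls to the relaxation of \cite{AGN} and show that the resulting bounds are sound and monotone. Our relaxation of depth zero is theirs, with controls that need not commute. We know of no earlier completeness theorem for it. Uncontrolled dynamics is also bootstrapped in \cite{LMN}, and exact SDPs for the coherent control of a fixed finite-dimensional system are familiar from query complexity \cite{BSS}. Control problems in tracial von Neumann algebras are studied in \cite{GJNP,HT}, with a focus on viscosity solutions and on the existence of minimizers. The nesting of invariants is borrowed from the differential cuts used in the verification of classical systems \cite{Platzer}.

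Section \ref{sec:def} defines the problem. Section \ref{sec:hier} constructs the relaxations and states the main theorems, which are proved in the appendices. Section \ref{sec:depth} gives the example of unbounded depth, Section \ref{sec:appl} contains the applications, and Section \ref{sec:concl} concludes.

\section{Controlled differential non-commutative polynomial problems}
\label{sec:def}

Let $\p$ be the $*$-algebra of complex polynomials in the Hermitian variables $t$, $x=(x_1,\ldots,x_M)$ and $u=(u_1,\ldots,u_L)$, where $t$ commutes with everything and no other relation is imposed. We write $\p_{tx}$ and $\p_x$ for the subalgebras generated by $t,x$ and by $x$.

A \emph{system} consists of Hermitian polynomials $g_1,\ldots,g_M\in\p$ and three finite sets of Hermitian polynomials: the path constraints $C\subset\p$ and the boundary constraints $C_0,C_1\subset\p_x$. An equality is encoded as two inequalities. We assume throughout the Archimedean condition in the following explicit form: for some $\gamma>0$ and all $i,l$,
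\begin{equation}
t,\quad 1-t,\quad \gamma^2-x_i^2,\quad \gamma^2-u_l^2\ \in C,\qquad \gamma^2-x_i^2\in C_0\cap C_1.
\label{arch}
\end{equation}

A \emph{trajectory} consists of a separable Hilbert space $\H$, a state $\psi=\ip{\xi}{\bullet\,\xi}$ given by a unit vector, a bounded, weakly measurable tuple of Hermitian operators $U(t)$, and a norm-continuous tuple of Hermitian operators $X(t)$ such that
\begin{equation}
X_i(t)=X_i(0)+\int_0^t g_i(r,X(r),U(r))\,dr,\qquad t\in[0,1].
\label{ode}
\end{equation}
Operator integrals are weak integrals. The trajectory is \emph{$\epsilon$-admissible} if
\begin{equation}
c(t,X(t),U(t))\geq-\epsilon\ \text{ a.e.}\quad(c\in C),\qquad
c(X(0))\geq-\epsilon\quad(c\in C_0),\qquad
c(X(1))\geq-\epsilon\quad(c\in C_1),
\end{equation}
and \emph{admissible} if this holds with $\epsilon=0$. Its \emph{moments} are the triple $\m=(\omega,b_0,b_1)$ of functionals on $\p$, $\p_x$, $\p_x$ given by
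\begin{equation}
\omega(a)=\int_0^1\psi\big(a(t,X(t),U(t))\big)\,dt,\qquad b_0(h)=\psi(h(X(0))),\qquad b_1(h)=\psi(h(X(1))).
\label{moments}
\end{equation}
For a triple of Hermitian polynomials $F=(f,f^0,f^1)\in\p\times\p_x\times\p_x$, put $\m(F):=\omega(f)+b_0(f^0)+b_1(f^1)$. Given such triples $F_j=(f_j,f_j^0,f_j^1)$, $j=0,\ldots,J$, consider
\begin{equation}
\mathbf{P}_\epsilon:\qquad
\begin{array}{rl}
p_\epsilon:=\inf & \m(F_0),\\[2pt]
\text{such that} & \m\text{ are the moments of an $\epsilon$-admissible trajectory},\\[2pt]
& \m(F_j)\geq-\epsilon,\quad j=1,\ldots,J,
\end{array}
\end{equation}
with $\inf\emptyset=+\infty$. We call $\mathbf{P}_0$ a \emph{controlled DNPO problem}. Its value is $p^\star:=p_0$, and its \emph{relaxed value} is $\bar p:=\lim_{\epsilon\downarrow0}p_\epsilon\leq p^\star$. Time-independent operators are state variables with $g_i=0$. The setting of \cite{AGN} corresponds to $L=0$.

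As in classical control, the value accessible to moment methods is $\bar p$, because rapidly oscillating controls may meet the constraints only in the limit. We will see that $\bar p=p^\star$ under an operator version of the usual convexity assumption.

\begin{definition}
A polynomial in $\p$ is \textbf{affine} if each of its monomials contains at most one control letter. A Hermitian polynomial is \textbf{concave} if it equals $\ell_0-\sum_r\ell_r^\dagger\ell_r$ with $\ell_0$ and all $\ell_r$ affine. A system is \textbf{convex} if the $g_i$ are affine and the elements of $C$ are concave. A problem is \textbf{convex} if, in addition, $-f_0,f_1,\ldots,f_J$ are concave.
\end{definition}
\noindent Polynomials in $t,x$ alone are affine, so the constraints on the state variables remain arbitrary.

For a physical example, take a system whose Hamiltonian has spectrum in $[0,E]$ and changes in time at a rate at most $\kappa$ in operator norm. We monitor a dichotomic observable during a time $\tau$. Let $H(t)$, $U(t)$ and $A(t)$ be the Hamiltonian, its rate of change and the observable at time $t\tau$, all in the Heisenberg picture. Then
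\begin{equation}
\dot A=i\tau[H,A],\qquad \dot H=\tau U,\qquad A^2=1,\qquad 0\leq H\leq E,\qquad U^2\leq\kappa^2 .
\label{drift}
\end{equation}
Conversely, the propagator defined by $\dot W=-i\tau WH$, $W(0)=1$ takes any solution of (\ref{drift}) back to the Schr\"odinger picture. This is a convex system, and for $\kappa=0$ it is the extrapolation model of \cite{AGN}.

\section{A hierarchy of SDP relaxations for controlled DNPO problems}
\label{sec:hier}

Following \cite{AGN}, define the linear map $\D:\p_{tx}\to\p$ by
\begin{equation}
\D t=1,\qquad \D x_i=g_i,\qquad \D(hh')=(\D h)h'+h\,\D h'.
\end{equation}
It commutes with the adjoint. It cannot be iterated, since the controls have no derivative. Along a trajectory $X$ is Lipschitz, and the product rule gives
\begin{equation}
h(t',X(t'))-h(t,X(t))=\int_t^{t'}(\D h)(r,X(r),U(r))\,dr .
\label{chain}
\end{equation}

For a set $S\subset\p$ of Hermitian polynomials, let $\Sigma(S)$ be the cone of finite sums of terms $s^\dagger cs$, with $s\in\p$ and $c\in S\cup\{1\}$. Let $\Sigma_0,\Sigma_1\subset\p_x$ be the analogous cones generated by $C_0,C_1$, with $s\in\p_x$.

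\begin{definition}
A \textbf{Liouville triple} is a triple $\m=(\omega,b_0,b_1)$ of Hermitian linear functionals that are non-negative on $\Sigma(C)$, $\Sigma_0$ and $\Sigma_1$ respectively, with $b_0(1)=1$ and
\begin{equation}
\omega(\D h)=b_1(h(1,x))-b_0(h(0,x))\qquad\forall h\in\p_{tx}.
\label{liouville}
\end{equation}
\end{definition}

The moments of an admissible trajectory form a Liouville triple. Without controls the converse holds \cite{AGN}. With controls it fails at once.

\begin{example}
\label{ex:gap}
Take $\dot X=U$, $U^2\leq1$, $X(0)=0$ and $\gamma=2$. Admissible trajectories have $\|X(1)\|\leq1$, so $b_1(x^4)\leq1$. Now let
\begin{equation}
X(t)=\begin{pmatrix}0&t\\ t&1\end{pmatrix},\qquad \xi=\begin{pmatrix}1\\0\end{pmatrix}.
\end{equation}
Although $X(0)\neq0$, we have $X(0)\xi=0$, so the moments of this trajectory form a Liouville triple. They satisfy $b_1(x^4)=2$.
\end{example}

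The initial condition is violated in a sector that the state does not see at first, and the control later couples the state to that sector. The relaxation has missed the operator inequalities $t\pm x\geq0$. These hold at $t=0$, and they persist because $\D(t\pm x)=1\pm u\geq0$. We therefore add all inequalities of this kind, and repeat.

\begin{definition}
\label{def:inv}
Let $S_0:=C$. The set $S_{d+1}$ is obtained by adding to $S_d$ every Hermitian $h\in\p_{tx}$ such that
\begin{equation}
\big[\,h(0,x)\in\Sigma_0\ \text{ and }\ \D h\in\Sigma(S_d)\,\big]\qquad\text{or}\qquad
\big[\,h(1,x)\in\Sigma_1\ \text{ and }\ -\D h\in\Sigma(S_d)\,\big].
\end{equation}
Such an $h$ is a forward or backward \textbf{invariant}, respectively. We put $S_\infty:=\bigcup_dS_d$. For $0\leq d\leq\infty$, a Liouville triple has \textbf{depth} $d$ if $\omega$ is non-negative on $\Sigma(S_d)$.
\end{definition}

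Our main result is that invariants are the only obstruction.

\begin{theorem}[Superposition principle]
\label{thm:super}
A triple of functionals $\m=(\omega,b_0,b_1)$ is a pointwise limit of moments of $\epsilon$-admissible trajectories, with $\epsilon\to0$, if and only if it is a Liouville triple of depth $\infty$. In that case:
\begin{enumerate}
\item[(a)] For every large $N$ there is an $O(N^{-1/2})$-admissible trajectory, with controls constant on each interval $(\frac{j-1}{N},\frac jN]$, whose moments $\m_N$ satisfy $\m_N(F)=\m(F)+O(N^{-1/2})$ for every $F$. The constants depend only on the system and on $F$. The constraints in $C_0$, and those in $C$ that involve only $u$, hold exactly.
\item[(b)] If the system is convex, there is an admissible trajectory with moments $(\omega',b_0,b_1)$, where $\omega'(a)=\omega(a)$ for affine $a$ and $\omega'(a)\geq\omega(a)$ for concave $a$.
\end{enumerate}
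\end{theorem}

The proof is in Appendix \ref{app:super}. It dilates the functionals, step by step, to representations on a common Hilbert space, while preserving the Liouville equation.

The theorem suggests the relaxations
\begin{equation}
\mathbf{Q}_d:\qquad
\begin{array}{rl}
q_d:=\min & \m(F_0),\\[2pt]
\text{such that} & \m\text{ is a Liouville triple of depth }d,\\[2pt]
& \m(F_j)\geq0,\quad j=1,\ldots,J.
\end{array}
\end{equation}
On the dual side, a \emph{certificate of depth $d$} for $\lambda\in\mathbb{R}$ consists of a Hermitian $v\in\p_{tx}$ and numbers $\mu_j\geq0$ such that
\begin{equation}
F_0-\sum_{j=1}^J\mu_jF_j+\big(\D v,\ v(0,x)-\lambda,\ -v(1,x)\big)\ \in\ \Sigma(S_d)\times\Sigma_0\times\Sigma_1 .
\label{cert}
\end{equation}
Thus $v$ is a polynomial subsolution of an operator Hamilton--Jacobi--Bellman equation.

\begin{theorem}[Positivstellensatz]
\label{thm:value}
For every controlled DNPO problem, $\lim_{d\to\infty}q_d=q_\infty=\bar p$. Every $\lambda<\bar p$ has a certificate of finite depth, and no $\lambda>\bar p$ has one. If the problem is convex, then $\bar p=p^\star$, and this value is attained whenever it is finite.
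\end{theorem}

\subsection{The semidefinite programs}

A search for certificates seems to be non-convex, since in a term $s^\dagger hs$ both the multiplier $s$ and the invariant $h$ are unknown. Matrix-valued invariants remove this difficulty.

Fix $k\in\mathbb{N}$. Let $w$ be the column of the $n$ monomials of $\p$ of degree at most $k$, and let $W_m:=\mathbb{I}_m\otimes w$. Denote by $\Sigma^{k,m}$ the cone of $m\times m$ matrix polynomials
\begin{equation}
\sum_{c\in C\cup\{1\}}W_m^\dagger\,(Z_c\,c)\,W_m,
\end{equation}
where the $Z_c$ are positive semidefinite complex $mn\times mn$ matrices. Define $\Sigma_0^{k,m}$ and $\Sigma_1^{k,m}$ in the same way from $C_0$, $C_1$ and the monomials of $\p_x$. Put $\Gamma_0^{k,m}:=\Sigma^{k,m}$ and
\begin{equation}
\Gamma_{d+1}^{k,m}:=\Sigma^{k,m}+\big\{W_m^\dagger(h_0+h_1)W_m\big\},
\end{equation}
where $h_0,h_1$ range over the Hermitian $mn\times mn$ matrices over $\p_{tx}$ of degree at most $k$ such that
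\begin{equation}
h_0(0,x)\in\Sigma_0^{k,mn},\qquad \D h_0\in\Gamma_d^{k,mn},\qquad
h_1(1,x)\in\Sigma_1^{k,mn},\qquad -\D h_1\in\Gamma_d^{k,mn}.
\end{equation}
Let $\lambda_d^k$ be the supremum of the $\lambda$ for which (\ref{cert}) holds with $\deg v\leq k$ and with right-hand side $\Gamma_d^{k,1}\times\Sigma_0^{k,1}\times\Sigma_1^{k,1}$. Unwinding the recursion leaves finitely many linear equations between polynomial coefficients and positive semidefinite matrices. Hence $\lambda_d^k$ is the value of an SDP.

\begin{theorem}[Completeness]
\label{thm:sdp}
For every controlled DNPO problem, $\lambda_d^k\leq\bar p$ for all $k,d$, and $\liminf_{k\to\infty}\lambda_d^k\geq q_d$. Moreover, $\lim_{k\to\infty}\lambda_k^k=\bar p$.
\end{theorem}

\subsection{Viable systems}

The size of these programs grows quickly with $d$. Depth zero, however, is just the dual of the moment relaxation of $\mathbf{Q}_0$, with three moment matrices and their localizing matrices. It is therefore useful to know when depth zero is enough.

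\begin{definition}
A system is \textbf{viable} if, whenever a number $t_0\in[0,1]$ and Hermitian tuples $X,U$ on a separable Hilbert space satisfy $c(t_0,X,U)\geq0$ for all $c\in C$, some admissible trajectory has $X(t_0)=X$.
\end{definition}

For instance, suppose that $g_i=i[H(x,u),x_i]$ for a Hermitian polynomial $H$, that no constraint other than $t$ and $1-t$ contains $t$, and that $C_0,C_1\subset C$. Conjugating $X$ and $U$ by $e^{i(t-t_0)H(X,U)}$ gives an admissible trajectory. All such Hamiltonian systems are thus viable, whatever their polynomial constraints.

\begin{theorem}
\label{thm:viable}
In a viable system every Liouville triple has depth $\infty$. Consequently $\lim_{k\to\infty}\lambda_0^k=q_0=\bar p$, and this equals $p^\star$ if the problem is convex.

For convex viable problems, $q_0=p^\star$ also holds with countably many variables, operator constraints and average constraints. The depth-zero SDPs then converge to $p^\star$, provided that they exhaust the monomials and the constraints.
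\end{theorem}

\noindent Theorems \ref{thm:value}, \ref{thm:sdp} and \ref{thm:viable} are proved in Appendix \ref{app:value}.

\section{No finite depth suffices in general}
\label{sec:depth}

One round of invariants repairs Example \ref{ex:gap}. For the following convex problem, with $\gamma=5$, infinitely many rounds are needed:
\begin{equation}
\begin{array}{rl}
\min & -\int_0^1\psi(X(t))\,dt,\\[3pt]
\text{such that} & \dot X=U,\qquad X(t)^2=(1-t)X(t),\qquad X(0)=0 .
\end{array}
\label{zeno}
\end{equation}

\begin{theorem}
\label{thm:depth}
Problem (\ref{zeno}) has $p^\star=\bar p=0$, while $q_d\leq-4^{-d}/8$ and $\lambda_d^k\leq-4^{-d}/8$ for all finite $d$ and $k$.
\end{theorem}

\begin{proof}
Along an admissible trajectory, $X(t)/(1-t)$ is a norm-continuous family of projectors on $[0,1)$ that starts at $0$. It therefore vanishes, so $p^\star=0$. By Theorem \ref{thm:value}, $\bar p=0$.

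Put $a_d:=1-2^{-d}$ and
\begin{equation}
Z_d:=\{(t,0):0\leq t\leq1\}\cup\{(t,1-t):a_d\leq t\leq1\}.
\end{equation}
Let $\xi,\xi^\perp$ be an orthonormal basis of $\mathbb{C}^2$. Define $X_d(t):=0$ for $t<a_d$, and $X_d(t):=(1-t)P(t)$ for $t\geq a_d$. Here $P(t)$ projects onto $\sin\theta(t)\,\xi+\cos\theta(t)\,\xi^\perp$, and $\theta$ grows linearly from $0$ at $a_d$ to $\pi/2$ at $a_{d+1}$, after which it is constant. Where it exists, $U_d:=\dot X_d$ has norm at most $1+\pi<5$. The path jumps at $a_d$, but $\xi$ lies in its kernel on both sides of the jump. So, for every $h\in\p_{tx}$, the function $\ip{\xi}{h(t,X_d(t))\xi}$ is Lipschitz, starts at $h(0,0)$ and has derivative $\ip{\xi}{(\D h)(t,X_d,U_d)\xi}$. For $t\geq a_{d+1}$ it equals $h(t,1-t)$.

We claim that every element of $\Sigma(S_d)$ is positive semidefinite at each matrix point $(t,X,U)$ with $\|U\|\leq5$ and $\{t\}\times\mathrm{spec}(X)\subset Z_d$. This is clear for $d=0$. Assume it for $d$, and let $h\in S_{d+1}\setminus S_d$. If $h$ is a forward invariant, integrating $\D h$ along the zero path and along $X_d$ shows that $h\geq0$ on $Z_{d+1}$. If $h$ is a backward invariant, the same follows by integrating along the scalar paths $x=0$ and $x=1-t$ up to their common endpoint $(1,0)$. Since $h$ contains only $t$ and $x$, the spectral theorem gives the claim for $d+1$. The induction applies unchanged to the cones $\Gamma_d^{k,m}$, with matrix-valued $h$.

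It follows that (\ref{moments}), evaluated on $(X_d,U_d,\xi)$, defines a Liouville triple of depth $d$ whose functional $\omega$ is also non-negative on $\Gamma_d^{k,1}$. Its cost bounds both $q_d$ and $\lambda_d^k$ from above, and is at most $-\int_{a_{d+1}}^1(1-t)\,dt=-4^{-d}/8$.
\end{proof}

\section{Applications: unknown environments and drifting Hamiltonians}
\label{sec:appl}

\subsection{Quenches in an unknown environment}

The quench bounds of \cite{AGN} concern isolated systems. Consider instead qubits on a finite or infinite cubic lattice, with a bounded finite-range interaction $H_S(\sigma)$, that evolve for a time $\tau$ under
\begin{equation}
H_S(\sigma)+\sum_{j,a}\sigma_a^{(j)}\otimes B_a^{(j)}(t),\qquad \|B_a^{(j)}(t)\|\leq\kappa .
\label{env}
\end{equation}
The operators $B_a^{(j)}(t)$ act on a common environment and are written in its interaction picture. Its dimension, its memory and its initial correlations with the qubits are arbitrary.

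In the Heisenberg picture the Pauli operators are the state variables, and the environment operators become controls $u_a^{(j)}$. The path constraints are the Pauli relations, $i[u_a^{(j)},\sigma_b^{(l)}]=0$ and $(u_a^{(j)})^2\leq\kappa^2$. The boundary constraints are the Pauli relations. The dynamics is
\begin{equation}
\D\sigma_c^{(j)}=i\tau[H_S,\sigma_c^{(j)}]-\tau\sum_{a,b}\varepsilon^{acb}\{\sigma_b^{(j)},u_a^{(j)}\}.
\label{heis}
\end{equation}
On a finite lattice, conjugation by the propagator shows that this system is equivalent to (\ref{env}). On an infinite lattice we take it as the meaning of (\ref{env}).

The system is convex. It is also viable, because any representation of the Pauli relations can be evolved forwards and backwards with $U=0$ \cite[Theorem 6.2.4]{BR}. We may require the initial state of the qubits to lie in any weak-$*$ closed convex set $G$, such as the ground states or the Gibbs states of another interaction, since this amounts to countably many linear inequalities on $b_0$. Theorem \ref{thm:viable} gives the following.

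\begin{corollary}
For every local observable, on a finite or infinite lattice, the depth-zero hierarchy converges to the exact minimum and maximum of its average at time $\tau$, taken over all initial states in $G$ and all environments of coupling strength at most $\kappa$.
\end{corollary}

This model also shows that imposing commutation relations at equal times does not make the controls classical. With $H_S=0$, scalar controls cannot entangle two qubits. For large $\kappa\tau$, an environment qubit can become entangled with the first and then be swapped with the second, using one non-zero control at a time. The relaxation of (\ref{heis}) includes this process even if all controls are declared to commute.

\subsection{Extrapolation under a drifting Hamiltonian}

System (\ref{drift}) is convex, and the choice $U=0$ shows that it is viable. Suppose that we have measured $\psi(A(t_l))=a_l$ at finitely many times. The function $\psi(A(t))$ is Lipschitz with constant $\tau E$. So each datum is equivalent to the countable family of average constraints
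\begin{equation}
\big|\omega\big(\nu_n(t)(A-a_l)\big)\big|\leq\tau E\int_0^1\nu_n(t)\,|t-t_l|\,dt,\qquad n\in\mathbb{N},
\end{equation}
where the $\nu_n$ are polynomial probability densities on $[0,1]$ that concentrate at $t_l$. Theorem \ref{thm:viable} applies again.

\begin{corollary}
The depth-zero hierarchy converges to the exact range of $\psi(A(1))$ over all quantum systems, of any dimension, that reproduce the data with energies in $[0,E]$ and drift rate at most $\kappa$.
\end{corollary}

\section{Conclusion}
\label{sec:concl}

We have characterized the moments of bounded polynomial control systems with operator-valued controls, and obtained from this a complete family of certificates and a complete SDP hierarchy. For viable systems, the Liouville relaxation is exact, as in classical control. For the others, controls can bring into view sectors where the boundary conditions fail, and invariants of unbounded depth may be needed to exclude them.

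We have proved no rate of convergence in the degree $k$, and we have not tested the hierarchy numerically. It would also be useful to know how fast $q_d$ approaches $\bar p$. By Theorem \ref{thm:depth}, the rate cannot in general be better than exponential.

\appendix

\section{Proof of Theorem \ref{thm:super}}
\label{app:super}

We use two standard consequences of (\ref{arch}) \cite{HM,NPO}. First, for every Hermitian $a\in\p$ we have $K+a\in\Sigma(C)$ for all large $K$, and likewise for $\Sigma_0$ and $\Sigma_1$. Second, for $S\supset C$, let $\A(S)$ be the $C^*$-algebra obtained from $\p$ with the seminorm $\sup_\pi\|\pi(a)\|$, where $\pi$ runs over the representations with $\pi(c)\geq0$ for all $c\in S$. By the GNS construction, the Hermitian functionals that are non-negative on $\Sigma(S)$ are the positive functionals on $\A(S)$.

We abbreviate ``(unital) completely positive'' to (u)cp. Stinespring's theorem, the Kadison--Schwarz inequality, multiplicative domains, and the compactness of bounded sets of cp maps under pointwise weak convergence can all be found in \cite{Paulsen}. Inner products are linear in the second argument.

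The necessity of depth $\infty$ rests on the following estimate.

\begin{lemma}
\label{lem:sound}
For each $a\in\Sigma(S_\infty)$ there is a $K$ such that $a(t,X(t),U(t))\geq-K\epsilon$ almost everywhere, along every $\epsilon$-admissible trajectory with $0\leq\epsilon\leq1$. The same holds for $a\in\Gamma_d^{k,m}$, and for the elements of the boundary cones at the corresponding endpoint.
\end{lemma}

\begin{proof}
All variables have norm at most $\sqrt{\gamma^2+1}$, so the property passes from $c$ to $s^\dagger cs$ and to sums. It holds for the constraints. By (\ref{chain}), it passes from $h(0,x)$ and $\D h$ to $h$, and likewise from $h(1,x)$ and $-\D h$ to $h$. Induction on the depth concludes the proof, in both the scalar and the matrix case.
\end{proof}

The moments of any trajectory satisfy (\ref{liouville}). Hence the limits considered in the theorem are Liouville triples of depth $\infty$. It remains to prove (a) and (b) for such a triple $\m=(\omega,b_0,b_1)$. The plan is as follows.
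\begin{itemize}
\item We introduce operator-valued solutions of the Liouville equation, called links, and show that any dilation of one end of a link extends to the whole link.
\item We use the invariants to show that any ucp map can be continued to a later or an earlier time.
\item We cut $\m$ into $N$ consecutive links and dilate them until all their ends are representations.
\item We extract piecewise constant controls, which proves (a), and let $N\to\infty$, which proves (b).
\end{itemize}

\subsection{Links}

Let $\A:=\A(S_\infty)$, and let $\B\subset\A$ be the unital $C^*$-algebra generated by $t$ and $x$. Both are separable, and $\omega$ is a state on $\A$. We use the same symbol for a polynomial and its image in $\A$. The map $\D$ is only ever applied to polynomials.

A cp map $\Phi$ on $\A$ or $\B$ is \emph{supported} in a closed set $I\subset[0,1]$ if $\Phi(\nu(t))=0$ for every continuous $\nu\geq0$ that vanishes on $I$. Since $t$ is central, this means that the spectrum of $t$ in the minimal Stinespring representation of $\Phi$ lies in $I$. The property is preserved by sums, compressions and pointwise weak limits. A ucp map supported in $[a,b]$ with $\Phi(t)=b$ is supported in $\{b\}$.

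\begin{definition}
Let $I=[a,b]$ with $a<b$, and let $\H$ be separable. A \textbf{link} over $I$ on $\H$ is a triple $(\alpha,\Lambda,\beta)$ of maps supported in $I$, where $\alpha,\beta:\B\to B(\H)$ are ucp, $\Lambda:\A\to B(\H)$ is cp, and
\begin{equation}
\beta(h)-\alpha(h)=\Lambda(\D h)\qquad\forall h\in\p_{tx}.
\label{link}
\end{equation}
\end{definition}

Taking $h=t$ gives $\Lambda(1)=\beta(t)-\alpha(t)$, so $\|\Lambda\|\leq b-a$. Two links $(\alpha,\Lambda,\beta)$ and $(\beta,\Lambda',\beta')$ over $I$ can be concatenated into $(\alpha,\Lambda+\Lambda',\beta')$. A map, or a tuple of maps, on $\H'\supset\H$ \emph{dilates} one on $\H$ if it compresses to it. All our definitions are symmetric under the time reversal $t\to1-t$, $\D\to-\D$, which exchanges $\alpha$ with $\beta$ and $C_0$ with $C_1$. So the next two lemmas also hold with the roles of the two ends exchanged.

\begin{lemma}[Extension]
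\label{lem:ext}
Let $(\alpha,\Lambda,\beta)$ be a link over $I$ on $\H$. Let $\alpha'$ be a ucp dilation of $\alpha$ on a separable space $\H'$, supported in $I$. Then some link $(\alpha',\Lambda',\beta')$ over $I$ dilates $(\alpha,\Lambda,\beta)$.
\end{lemma}

\begin{proof}
We solve a transport equation by Lions's method of elliptic regularization \cite{LM}, and include in $\beta'$ the part of the solution that is dissipated.

Take minimal Stinespring representations
\begin{equation}
\Lambda=V^\dagger\pi V,\qquad\alpha'=V_0^\dagger\pi_0V_0,\qquad\beta=V_1^\dagger\pi_1V_1,
\end{equation}
with $V:\H\to\K$, $V_0:\H'\to\K_0$ and $V_1:\H\to\K_1$. We omit the symbols $\pi,\pi_0,\pi_1$ from now on. Let $\mathcal{G}\subset\K\oplus\K\oplus\K_0\oplus\K_1$ be the closed span of the vectors
\begin{equation}
[k,w]:=\big(kVw,\ (\D k)Vw,\ kV_0w,\ kV_1w\big),\qquad k\in\p_{tx},\quad w\in\H .
\end{equation}
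We write its elements as $\mathbf{y}=(y,\dot y,y_0,y_1)$. The dot is only a label, and $\dot y$ need not be determined by $y$. Applying (\ref{link}) to products $k'^\dagger k$ and extending by continuity gives
\begin{equation}
\ip{z}{\dot y}+\ip{\dot z}{y}=\ip{z_1}{y_1}-\ip{z_0}{y_0}\qquad\forall\,\mathbf{y},\mathbf{z}\in\mathcal{G}.
\label{green}
\end{equation}
For $h\in\p_{tx}$, the bounded map $\mathbf{y}\mapsto h\mathbf{y}:=(hy,\ h\dot y+(\D h)y,\ hy_0,\ hy_1)$ sends $[k,w]$ to $[hk,w]$, so it preserves $\mathcal{G}$. For Hermitian $h$, eq. (\ref{green}) with $\mathbf{z}=h\mathbf{y}$ reads
\begin{equation}
2\,\mathrm{Re}\ip{y}{h\dot y}+\ip{y}{(\D h)y}=\ip{y_1}{hy_1}-\ip{y_0}{hy_0}.
\label{greenh}
\end{equation}
With $h=t$ this gives $\|y\|^2\leq\|y_1\|^2+2\|y\|\|\dot y\|$, and hence $\|y\|\leq\|y_1\|+2\|\dot y\|$.

For $0<\eta\leq1/2$, consider on $\mathcal{G}$ the bounded form
\begin{equation}
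B_\eta(\mathbf{z},\mathbf{y}):=\ip{z}{\dot y}+\eta\ip{\dot z}{\dot y}+\ip{z_0}{y_0}.
\end{equation}
By (\ref{green}), $\mathrm{Re}\,B_\eta(\mathbf{y},\mathbf{y})=\frac12\|y_0\|^2+\frac12\|y_1\|^2+\eta\|\dot y\|^2$. Together with the bound on $\|y\|$, this shows that $B_\eta$ is coercive. By the Lax--Milgram theorem, for each $v\in\H'$ there is a unique $\mathbf{y}\in\mathcal{G}$ such that
\begin{equation}
B_\eta(\mathbf{z},\mathbf{y})=\ip{z_0}{V_0v}\qquad\forall\,\mathbf{z}\in\mathcal{G},
\label{lax}
\end{equation}
and $\mathbf{y}$ is a bounded linear function of $v$. Put $r:=y_0-V_0v$. The formulas
\begin{equation}
\ip{v}{\Lambda_\eta(a)v}:=\ip{y}{ay},\qquad
\ip{v}{\beta_\eta(h)v}:=\ip{y_1}{hy_1}+\ip{r}{hr}+2\eta\ip{\dot y}{h\dot y}
\end{equation}
define cp maps from $\A$ and $\B$ to $B(\H')$, both supported in $I$. If $v\in\H$, the solution of (\ref{lax}) is $[1,v]=(Vv,0,V_0v,V_1v)$. Therefore $\Lambda_\eta$ and $\beta_\eta$ compress to $\Lambda$ and $\beta$.

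Now take $\mathbf{z}=h\mathbf{y}$ in (\ref{lax}), with $h$ Hermitian:
\begin{equation}
\ip{y}{h\dot y}+\eta\ip{\dot y}{h\dot y}+\eta\ip{y}{(\D h)\dot y}+\ip{y_0}{hy_0}=\ip{y_0}{hV_0v}.
\end{equation}
Taking twice the real part, substituting (\ref{greenh}) and completing the square in $y_0$, we obtain
\begin{equation}
\ip{v}{\big(\beta_\eta(h)-\alpha'(h)-\Lambda_\eta(\D h)\big)v}=-2\eta\,\mathrm{Re}\ip{y}{(\D h)\dot y}.
\label{energy}
\end{equation}
The choice $h=1$ shows that $\beta_\eta$ is unital, and so $2\eta\|\dot y\|^2\leq\|v\|^2$. The choice $h=t$ then gives $\|y\|^2\leq\|v\|^2+\sqrt{2\eta}\,\|y\|\|v\|$, whence $\|y\|\leq2\|v\|$. Thus $\|\Lambda_\eta\|\leq4$, and the right-hand side of (\ref{energy}) has modulus at most $2\sqrt{2\eta}\,\|\D h\|\|v\|^2$. Any pointwise weak cluster point $(\Lambda',\beta')$ of $(\Lambda_\eta,\beta_\eta)$ as $\eta\to0$ has the required properties.
\end{proof}

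The next lemma is where the closure of $S_\infty$ under the rule of Definition \ref{def:inv} is used.

\begin{lemma}[Continuation]
\label{lem:cont}
Let $\H$ be separable and let $\alpha:\B\to B(\H)$ be ucp and supported in $I=[a,b]$. Then there is a link $(\alpha,\Lambda,\beta)$ over $I$ with $\beta$ supported in $\{b\}$.
\end{lemma}

\begin{proof}
Suppose first that $\H=\mathbb{C}$. Consider the real vector space
\begin{equation}
\mathcal{E}:=\{-\D h:\ h=h^\dagger\in\p_{tx},\ h(1,x)=0\},
\end{equation}
which contains $1=-\D(1-t)$. If such an $h$ satisfies $-\D h\in\Sigma(S_\infty)$, then it is a backward invariant, and so $\alpha(h)\geq0$. In particular, $\D h=0$ implies $\alpha(h)=0$. Hence $-\D h\mapsto\alpha(h)$ is a well-defined functional on $\mathcal{E}$, non-negative on $\mathcal{E}\cap\Sigma(S_\infty)$. Every Hermitian polynomial lies in $\mathcal{E}+\Sigma(S_\infty)$, so M.~Riesz's extension theorem extends it to a positive functional $\zeta$ on $\A$. For $k\in\p_{tx}$ and polynomials $\chi(t)$ with $\chi(1)=0$, we then have
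\begin{equation}
\alpha(\chi k)+\zeta(\chi'k)+\zeta(\chi\,\D k)=0 .
\label{cutoff}
\end{equation}
By approximation, this holds for all $\chi\in C^1[0,1]$ with $\chi(1)=0$. Taking $k=1$ and $\chi(t)=\int_t^1\nu$, where $\nu$ vanishes on $[a,1]$, shows that $\zeta$ is supported in $[a,1]$.

For large $n$, choose a non-increasing $\chi_n\in C^1[0,1]$ that equals $1$ on $[0,b-1/n]$ and $0$ on $[b,1]$. Put
\begin{equation}
\Lambda_n:=\zeta(\chi_n\,\bullet),\qquad \beta_n:=\alpha((1-\chi_n)\,\bullet)-\zeta(\chi_n'\,\bullet).
\end{equation}
These functionals are positive. By (\ref{cutoff}), $(\alpha,\Lambda_n,\beta_n)$ is a link over $I$, and $\beta_n$ is supported in $[b-1/n,b]$. A cluster point as $n\to\infty$ proves the scalar case.

For general $\H$, the links over $I$ that start at $\alpha$ form a compact set, which contains $(\alpha,0,\alpha)$. Choose one that maximizes $\theta(\beta(t))$, where $\theta$ is a faithful normal state on $B(\H)$. Suppose that $\ip{v}{\beta(t)v}<b$ for some unit vector $v$. The scalar case gives a link on $\mathbb{C}v$ from $\ip{v}{\beta(\bullet)v}$ to a state supported in $\{b\}$. By Lemma \ref{lem:ext} it dilates to a link $(\beta,\Lambda',\beta')$ on $\H$. The operator $\beta'(t)-\beta(t)=\Lambda'(1)$ is positive and non-zero, so concatenation contradicts maximality. Hence $\beta(t)=b$.
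\end{proof}

\subsection{Dilation to representations}

Fix $N$, and put $\delta:=1/N$, $t_j:=j\delta$ and $I_j:=[t_{j-1},t_j]$. A \emph{chain} on $\H$ is a sequence $(\rho_0,\Lambda_1,\rho_1,\ldots,\Lambda_N,\rho_N)$ in which each $(\rho_{j-1},\Lambda_j,\rho_j)$ is a link over $I_j$ and each $\rho_j$ is supported in $\{t_j\}$.

The triple $\m$ defines a chain on $\mathbb{C}$. Indeed, (\ref{liouville}) with $h=t^n$ shows that $t$ is uniformly distributed under $\omega$. Using the spectral projections of $t$ in the GNS representation, set
\begin{equation}
\omega_j:=\omega(1_{I_j}(t)\,\bullet),\qquad \phi_j(h):=b_0(h(0,x))+\sum_{l\leq j}\omega_l(\D h).
\end{equation}
Then $\sum_j\omega_j=\omega$, and on $\p_x$ we have $\phi_0=b_0$ and $\phi_N=b_1$. Let $\nu_n$ be continuous probability densities on $[0,1]$ whose supports shrink to $t_j$, and let $\chi_n(t):=\int_t^1\nu_n$. Applying (\ref{liouville}) to $\chi_nh$, by $C^1$ approximation, gives
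\begin{equation}
\omega(\nu_nh)=b_0(h(0,x))+\omega(\chi_n\D h)\longrightarrow\phi_j(h),
\end{equation}
because $\chi_n\to1_{[0,t_j]}$ in $L^2[0,1]$. So $\phi_j$ is a limit of states, and defines a state on $\B$ supported in $\{t_j\}$. Thus $(\phi_0,\omega_1,\ldots,\omega_N,\phi_N)$ is a chain.

Let $\B_j$ be the quotient of $\B$ by the closed ideal generated by $t-t_j$. It is non-zero, since it carries the state $\phi_j$.

\begin{prop}
\label{prop:chain}
This scalar chain is the compression to a unit vector $\xi$ of a chain on a separable space $\H$ with the following property. Each $\rho_j$ is a representation of $\B_j$, and contains infinitely many copies of a faithful one.
\end{prop}

\begin{proof}
Take a chain on $\H$, an index $j$, and a ucp dilation $\rho_j'$ of $\rho_j$ on a separable space $\H'$, supported in $\{t_j\}$. We claim that the chain dilates to a chain on $\H'$ that contains $\rho_j'$.

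If $j<N$, Lemma \ref{lem:ext} gives a link $(\rho_j',\Lambda',\beta')$ over $I_{j+1}$ that dilates $(\rho_j,\Lambda_{j+1},\rho_{j+1})$. Lemma \ref{lem:cont} gives a link $(\beta',\Lambda'',\rho_{j+1}')$ with $\rho_{j+1}'$ supported in $\{t_{j+1}\}$. The operator $\Lambda''(1)=t_{j+1}-\beta'(t)$ compresses to zero on $\H$, and hence so does the cp map $\Lambda''$. Therefore the concatenation $(\rho_j',\Lambda'+\Lambda'',\rho_{j+1}')$ still dilates $(\rho_j,\Lambda_{j+1},\rho_{j+1})$. We repeat this up to index $N$ and, by time reversal, down to index $0$. This proves the claim.

Now we dilate repeatedly, much as in the construction of maximal dilations \cite{DM}. Starting from the scalar chain, run through $j=0,\ldots,N$ cyclically, infinitely often. At each stage apply the claim, taking for $\rho_j'$ the direct sum of the minimal Stinespring representation of $\rho_j$ and infinitely many copies of a faithful separable representation of $\B_j$. We obtain compatible chains on $\H_1\subset\H_2\subset\cdots$. All the maps are contractions, so they define a chain on the completion $\H$ of the union.

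Suppose that stage $n$ treats the index $j$, and let $P$ project onto $\H_n$. For $h\in\B$, the Kadison--Schwarz inequality gives
\begin{equation}
P\rho_j(h)^\dagger\rho_j(h)P\leq P\rho_j(h^\dagger h)P=P\rho_j(h)^\dagger P\rho_j(h)P .
\end{equation}
Thus $(1-P)\rho_j(h)P=0$, so $\H_n$ reduces $\rho_j$, and $\rho_j$ is multiplicative on it. These subspaces exhaust $\H$, and the proposition follows.
\end{proof}

Fix such a chain. Put $X_j:=\rho_j(x)$, a tuple of $M$ operators, and $\Psi_j:=N\Lambda_j$, a ucp map. For $a\in\A$ and $h\in\p_{tx}$,
\begin{equation}
\delta\sum_{j=1}^N\ip{\xi}{\Psi_j(a)\xi}=\omega(a),\qquad
X_j-X_{j-1}=\delta\,\Psi_j(g),\qquad
\|\Psi_j(h)-\rho_j(h)\|\leq\delta\|\D h\| .
\label{discrete}
\end{equation}
The last bound holds because (\ref{link}), applied to $(t-t_{j-1})h$, gives $\rho_j(h)=\Psi_j(h)+\Psi_j((t-t_{j-1})\D h)$.

The moments of $X_0$ and $X_N$ in the vector $\xi$ are $b_0$ and $b_1$. For $c\in C_0$ and large $K$, the polynomial $c+Kt$ is a forward invariant, so $c(X_0)\geq0$. Similarly, $c+K(1-t)$ shows that $c(X_N)\geq0$ for $c\in C_1$.

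\subsection{Piecewise constant controls: proof of (a)}

To obtain ordinary controls we must replace the maps $\Psi_j$ by representations. We use Voiculescu's theorem \cite{Voiculescu} in the following form. Let $\rho$ and $\varrho$ be unital representations of a separable $C^*$-algebra on separable spaces, and suppose that $\rho(h)$ is non-compact for every $h\neq0$. Then $\rho\oplus\varrho$ is unitarily equivalent to $\rho$ up to an arbitrarily small norm error on any given finite set.

Below, the constants in $O(\cdot)$ depend only on the system and on the polynomial at hand. For tuples of operators, $Y\approx Y'$ means that $Y$ is within $O(\sqrt\delta)$ in norm of a unitary conjugate of $Y'$. Let $\sigma_j$ be the minimal Stinespring representation of $\Psi_j$, acting on $\H\oplus\mathcal{R}_j$.

\begin{lemma}
\label{lem:absorb}
There is a tuple $Z_j$ on $\mathcal{R}_j$ such that $\sigma_j(x)=X_j\oplus Z_j+O(\sqrt\delta)$ and $X_j\approx X_j\oplus Z_j^{\oplus(N+1)}$.
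\end{lemma}

\begin{proof}
Suppose that a ucp map $\Phi$ agrees with a representation up to $O(\delta)$ on all $x_i$ and $x_i^2$. In the Stinespring representation of $\Phi$, the off-diagonal block $T_i$ of $x_i$ then satisfies $T_i^\dagger T_i=\Phi(x_i^2)-\Phi(x_i)^2=O(\delta)$. By (\ref{discrete}) this applies to $\Psi_j$. It gives the first statement, with $Z_j$ the compression of $\sigma_j(x)$ to $\mathcal{R}_j$.

By Lemma \ref{lem:cont} there is a link $(\sigma_j|_\B,\Lambda,\beta)$ over $I_j$ with $\beta$ supported in $\{t_j\}$. Since $\|\beta(h)-\sigma_j(h)\|\leq\delta\|\D h\|$, the same observation applies to $\beta$. Its minimal Stinespring representation $\varrho$ is thus a representation of $\B_j$ with $\varrho(x)\approx Z_j\oplus Z'$ for some tuple $Z'$. By Proposition \ref{prop:chain} and Voiculescu's theorem,
\begin{equation}
X_j\approx X_j\oplus\varrho(x)^{\oplus\infty}\approx X_j\oplus Z_j^{\oplus\infty}\oplus Z'^{\,\oplus\infty}.
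\end{equation}
Adding further copies of $Z_j$ does not change the right-hand side, up to unitary equivalence. This gives the second statement, with a constant independent of $N$.
\end{proof}

Let $\hat\H:=\bigoplus_{l=0}^N\H$, let $Q_l$ project onto the $l$th copy, and place $\xi$ in copy $0$. A hat on an operator or a map denotes its $(N+1)$-fold direct sum. For $j=1,\ldots,N$, define a unitary
\begin{equation}
\mathcal{W}_j:\hat\H\to\hat\H\oplus\mathcal{R}_j^{\oplus(N+1)}=(\H\oplus\mathcal{R}_j)^{\oplus(N+1)}
\end{equation}
as the identity on the copies $l\neq j$, and as the unitary $\H\to\H\oplus\mathcal{R}_j^{\oplus(N+1)}$ of Lemma \ref{lem:absorb} on copy $j$. Then $\pi_j:=\mathcal{W}_j^\dagger\hat\sigma_j\mathcal{W}_j$ is a representation of $\A$ on $\hat\H$, with
\begin{equation}
\pi_j(t)=t_j+O(\delta),\qquad\pi_j(x)=\hat X_j+O(\sqrt\delta),\qquad
(1-Q_j)\big(\pi_j(a)-\hat\Psi_j(a)\big)(1-Q_j)=0 .
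\label{pij}
\end{equation}
The errors $E_j:=\pi_j(a)-\hat\Psi_j(a)$ need not be small. However, $E_j=Q_jE_j+(1-Q_j)E_jQ_j$, and the $Q_j$ are mutually orthogonal. So, for every $n\leq N$,
\begin{equation}
\Big\|\sum_{j\leq n}E_j\Big\|\leq2\Big(\sum_j\|E_j\|^2\Big)^{1/2}\leq4\|a\|\sqrt N .
\label{orth}
\end{equation}

Define $U(t):=\pi_j(u)$ and $\bar X(t):=\hat X_j$ for $t\in(t_{j-1},t_j]$. On that interval, (\ref{pij}) gives
\begin{equation}
a(t,\bar X(t),U(t))=\pi_j(a)+O(\sqrt\delta)\qquad\forall a\in\p .
\label{close}
\end{equation}
Combining (\ref{discrete}), (\ref{orth}) and (\ref{close}) with $a=g_i$, we find, uniformly in $t$,
\begin{equation}
\bar X(t)=\hat X_0+\int_0^tg(r,\bar X(r),U(r))\,dr+O(\sqrt\delta).
\end{equation}
Let $X$ solve (\ref{ode}) with these controls and $X(0)=\hat X_0$. On operators of norm at most $\gamma+1$, the polynomials $g_i$ are Lipschitz, with a constant independent of the Hilbert space. By Gr\"onwall's inequality, for large $N$ the solution exists on $[0,1]$ and $X=\bar X+O(\sqrt\delta)$. Hence (\ref{close}) also holds with $X$ in place of $\bar X$.

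We have $\pi_j(c)\geq0$ for $c\in C$, and $\hat X_0,\hat X_N$ satisfy the boundary constraints. So the trajectory is $O(\sqrt\delta)$-admissible, and the constraints in $C_0$ and those on $u$ alone hold exactly. Finally, $Q_j\xi=0$ for $j\geq1$, so $\ip{\xi}{\pi_j(a)\xi}=\ip{\xi}{\Psi_j(a)\xi}$. By (\ref{discrete}) and (\ref{close}), the moments of the trajectory are $\m+O(\sqrt\delta)$. This proves (a), and with it the first assertion of the theorem.

\subsection{Convex systems: proof of (b)}

For each $N$, return to the chain of Proposition \ref{prop:chain}. Put $X^N(0):=X_0$, and $X^N(t):=X_j$, $\Psi^N_t:=\Psi_j$ for $t\in(t_{j-1},t_j]$. Let $L^N_t:=\int_0^t\Psi^N_r\,dr$. In the ultraproduct of the Hilbert spaces along a free ultrafilter on $N$, these define operators $X(t)$, maps $L_t$ and a unit vector $\xi$. For $t<t'$, the map $(L_{t'}-L_t)/(t'-t)$ is ucp. Eq. (\ref{discrete}) gives the following relations up to errors $O(1/N)$, so in the ultraproduct
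\begin{equation}
\ip{\xi}{L_1(a)\xi}=\omega(a),\qquad X(t)=X(0)+L_t(g),\qquad
\frac{L_{t'}(h)-L_t(h)}{t'-t}=h(t,X(t))+O(t'-t),
\label{ultra}
\end{equation}
for $a\in\A$ and $h\in\p_{tx}$. The tuples $X(0)$ and $X(1)$ satisfy the boundary constraints and have moments $b_0$ and $b_1$.

The operators $X(t)$ and $L_t(a)$ are Lipschitz in $t$, so they generate a separable $C^*$-algebra. Restricting to the cyclic subspace of $\xi$, we may assume that the Hilbert space is separable. Apply Lebesgue's differentiation theorem to $\ip{v}{L_t(a)v'}$, for $a,v,v'$ in countable dense sets. For almost every $t$, the difference quotients of $L$ then converge pointwise weakly to a ucp map $\Phi_t$, and $L_t=\int_0^t\Phi_r\,dr$.

By (\ref{ultra}), $\Phi_t(h)=h(t,X(t))$ on $\p_{tx}$. Thus $\B$ lies in the multiplicative domain of $\Phi_t$, which means that $\Phi_t(hah')=\Phi_t(h)\Phi_t(a)\Phi_t(h')$ for $h,h'\in\B$. Set $U(t):=\Phi_t(u)$. Then $\ell(t,X(t),U(t))=\Phi_t(\ell)$ for every affine $\ell$. By the Kadison--Schwarz inequality,
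\begin{equation}
a(t,X(t),U(t))\geq\Phi_t(a)\qquad\text{for every concave }a .
\end{equation}
Taking $\ell=g_i$ gives (\ref{ode}), and taking $a\in C$ gives admissibility. Averaging in $\xi$ and integrating over $t$ gives the relations between $\omega'$ and $\omega$. This completes the proof of Theorem \ref{thm:super}. \qed

\section{Proofs of Theorems \ref{thm:value}, \ref{thm:sdp} and \ref{thm:viable}}
\label{app:value}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Evaluating (\ref{cert}) on a feasible point of $\mathbf{Q}_d$ shows that a certificate of depth $d$ implies $\lambda\leq q_d$. Evaluating it on a feasible point of $\mathbf{P}_\epsilon$ and using Lemma \ref{lem:sound} gives $\lambda\leq p_\epsilon+O(\epsilon)$, so also $\lambda\leq\bar p$.

Next we show that every $\lambda<q_d$ has a certificate of depth $d$, for $0\leq d\leq\infty$. In the real vector space of Hermitian triples, consider the convex cone
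\begin{equation}
\mathcal{C}:=\Sigma(S_d)\times\Sigma_0\times\Sigma_1+\sum_{j\geq1}\mathbb{R}_+F_j+\big\{(\D v,\ v(0,x),\ -v(1,x)):v=v^\dagger\in\p_{tx}\big\}.
\end{equation}
The triple $(1,1,1)$ is an order unit for $\mathcal{C}$. So is $e:=(0,1,0)$, because $(1,1,1)-3e$ is the element of the last summand given by $v=t-2$. If $\lambda$ has no certificate, then $F_0-\lambda e\notin\mathcal{C}$. The separation theorem for cones with an order unit gives a linear functional $\m$ that is non-negative on $\mathcal{C}$, with $\m(e)=1$ and $\m(F_0)\leq\lambda$. This is a feasible point of $\mathbf{Q}_d$, so $q_d\leq\lambda$.

A certificate of depth $\infty$ involves finitely many invariants, so it has finite depth. Hence $\lim_dq_d=q_\infty\leq\bar p$. By Theorem \ref{thm:super}(a), every feasible point of $\mathbf{Q}_\infty$ has cost at least $\bar p$, so $q_\infty=\bar p$.

Finally, let the problem be convex. If $\bar p=\infty$, then $p^\star=\infty$. Otherwise $\mathbf{Q}_\infty$ has a minimizer, since its feasible set is compact under pointwise convergence. Theorem \ref{thm:super}(b) turns it into a feasible point of $\mathbf{P}_0$ of cost at most $q_\infty=\bar p\leq p^\star$.
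\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sdp}]
The bound $\lambda_d^k\leq\bar p$ follows from Lemma \ref{lem:sound}, as above. For the other statements we prove the following claim by induction on $d$. For each $a\in\Sigma(S_d)$ there is a $k_0$ such that $Za\in\Gamma_{d'}^{k,m}$ for all $k\geq k_0$, all $d'\geq d$, all $m$ and all positive semidefinite $m\times m$ matrices $Z$.

It suffices to treat $a=s^\dagger cs$. For $k\geq\deg s$, write $s=yw$ with a complex row vector $y$. Then
\begin{equation}
Z\,s^\dagger cs=W_m^\dagger\,(Z'c)\,W_m,\qquad Z':=Z\otimes y^\dagger y\geq0 .
\end{equation}
This proves the claim when $c\in C\cup\{1\}$, and the same identity proves its analog for the boundary cones. If $c\in S_d$ is a forward invariant, then $c(0,x)\in\Sigma_0$ and $\D c\in\Sigma(S_{d-1})$. By the induction hypothesis, $h_0:=Z'c$ and $h_1:=0$ are allowed in the definition of $\Gamma_{d'}^{k,m}$ for all large $k$, independently of $m$, $Z$ and $d'$. Backward invariants are treated in the same way.

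So every certificate of depth $d$ is feasible for the SDPs defining $\lambda_d^k$ and $\lambda_k^k$ once $k$ is large. The theorem now follows from the existence of certificates shown in the previous proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:viable}]
An irreducible representation of $\A(C)$ acts on a separable space and sends the central element $t$ to a number $t_0$. By viability, it sends $x$ to the value at time $t_0$ of an admissible trajectory. By Lemma \ref{lem:sound} with $\epsilon=0$, and by continuity in time, every invariant is positive at that value. Hence every invariant is a positive element of $\A(C)$, and every Liouville triple has depth $\infty$. Theorems \ref{thm:value} and \ref{thm:sdp} give the first part.

For the second part, finiteness was not used in the preceding argument about invariants, in Lemmas \ref{lem:ext} and \ref{lem:cont}, in Proposition \ref{prop:chain} or in the proof of Theorem \ref{thm:super}(b). They require only (\ref{arch}) and the separability of the algebras, and each estimate concerns a single polynomial. So, in the countable convex viable case, every feasible point of $\mathbf{Q}_0$ yields a feasible point of $\mathbf{P}_0$ of no greater cost, and $q_0=p^\star$. The separation argument is also unchanged, so every $\lambda<q_0$ has a certificate of depth $0$. It involves finitely many monomials and constraints, and is therefore feasible at some finite level.
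\end{proof}

\end{document}
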